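# Error-Free Storage Capacity Grows Exponentially with the Length of Delay in an Associative Memory Model with Non-Monotonic Neurons and Optimized Delay Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed synapses enlarge the storage capacity of a correlation-type sequence memory. In the theory of Miyoshi and Okada, the capacity per synapse stays bounded in the length of delay $L$ without pruning, and grows as $\ln L$ with systematic pruning. We determine how far the fully connected network can be improved at small error rates when correlation learning is kept, but the delay strengths and the output function are free. Patterns are random and unbiased, the cue is an initial segment of the sequence, and a recalled bit is the sign of a neuron's input.

First, we prove exact macrodynamical equations as the number of neurons $N$ tends to infinity. Next, we bound the loading rate of every steady state with bit error rate $\varepsilon$. An analog non-monotonic neuron attains this bound as $\varepsilon\to0$, uniformly in $L$. For fixed $L$, the optimal loading rate is asymptotic to $\Gamma_L/(2\ln(1/\varepsilon))$, where $\Gamma_L\sim(27/16)^L$. For nondecreasing output functions the corresponding factor is at most $L$.

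Furthermore, we construct networks that, with probability tending to one, replay a whole cycle forever without a wrong bit, after a cue of $O(L\ln N)$ patterns. They store $(1-o(1))\Gamma_LN/(4\ln N)$ patterns for fixed $L$. For any fixed $\eta>0$, they store a number of patterns proportional to $N$ with $L=O((\ln\ln N)^{2+\eta})$.

**Keywords:** associative memory, delay, storage capacity, non-monotonic neuron, reflection coefficient

## 1 Introduction

Correlation learning is simple and local, but the stored patterns interfere with one another. This cross-talk is most costly when recall must be accurate. A network of $N$ sign neurons stores a sequence of $0.269N$ patterns if errors are tolerated [1]. If no error is allowed, the classical capacity is only $N/(4\ln N)$ [2, 3]. Recent work on sequences exceeds these values by using higher-order interactions or a pseudo-inverse rule [3, 4].

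Delayed synapses offer another route. Fukushima introduced the model [5], and Yanai and Kim analyzed its dynamics [6]. From their equations, Miyoshi, Yanai and Okada obtained the capacity $0.195L$ [7]. Miyoshi and Okada [8] combined delay with the pruning of weak synapses [9, 10] and obtained $(4/\pi)\ln L$ with only $N^2$ synapses. At a prescribed small error rate, their equations show that pruning multiplies the capacity per synapse by about $2\ln L$, while delay alone leaves it unchanged.

The model in [8] contains a strength $c_l$ for each delay and an output function $F$. Its capacities are evaluated only for equal strengths and $F=\operatorname{sgn}$. Thus the delay line is used only to average the cross-talk.

We use it to cancel the cross-talk as well. Non-monotonic neurons are known to suppress cross-talk in auto-associative memory, where the network has time to relax to one pattern [11–13]. Our neuron is the piecewise linear one of Yoshizawa, Morita and Amari [12]. When the pattern changes at every step and there is no delay, we will see that this neuron gains nothing to leading order at small error rates. With suitable delays it forms a high-order feedback loop. The idea is related to noise shaping in sigma-delta conversion [14] and in neural populations [15].

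In this paper, we first prove the macrodynamical equations for general $c_l$ and $F$ (Theorem 1). We then minimize the steady state noise by using reflection coefficients, which gives an upper bound on the capacity (Theorem 2). For sign neurons, the resulting large-$L$ limit evaluates numerically to $0.190L$, so no choice of strengths reaches the value $0.195L$ of the approximate theory (Theorem 3).

Next, we show that the general bound is attained as $\varepsilon\to0$ (Theorem 4). In this limit the capacity per synapse is multiplied by $\Gamma_L/L\sim(27/16)^L/L$. At a fixed loading rate, the necessary and sufficient length of delay has order $(\ln\ln(1/\varepsilon))^2$, whereas nondecreasing neurons need at least order $\ln(1/\varepsilon)$. These optimality statements concern steady states, with $N\to\infty$ taken first, as in [8]. Finally, we prove the error-free constructions directly for finite networks and unlimited time (Theorem 5).

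## 2 Delayed Network with General Strengths

### 2.1 Model

The network stores a cycle of patterns $\xi^1\to\cdots\to\xi^P\to\xi^1$. The components $\xi_i^\mu$ are independent uniform signs, and pattern indices are taken modulo $P$. The loading rate is $\alpha=P/N$. The dynamics is

$$
x_i^t=F(u_i^t),\qquad u_i^t=\sum_{l=1}^L\sum_{j=1}^NJ_{ij}^lx_j^{t-l},\qquad J_{ij}^l=\frac{c_l}{N}\sum_\mu\xi_i^{\mu+l}\xi_j^\mu . \tag{1}
$$

This is the fully connected model of [8], with indices shifted by one. The strengths are real and independent of time. Since a common factor can be absorbed into $F$, we normalize them by

$$
C(z)=\sum_{l=1}^Lc_lz^l,\qquad C(1)=1 .
$$

We set $x^t=0$ for $t\le0$. During the cue $1\le t\le t_0$, the output is $x_i^t=F_0(\xi_i^t,u_i^t)$. Afterwards the network runs by itself. The initial condition of [8] is the case $F_0(\xi,u)=\xi$, $t_0=L$. As usual for non-monotonic neurons, the recalled bit is $\operatorname{sgn}(u_i^t)$.

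We assume that $F$ and $F_0$ are odd, jointly in $(\xi,u)$ for $F_0$. As functions of $u$, they grow at most linearly and have finitely many discontinuities.

### 2.2 Exact Macrodynamical Equations

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $Se_j=e_{j+1}$. Let $\xi$ be a uniform sign and $Z$ an independent standard Gaussian variable. We write $\phi$ for the density of $Z$ and $H(y)=\operatorname{Prob}[Z>y]$. Let $F_t$ be the output rule in force at time $t$. With all quantities zero for $t\le0$, define

$$
s_t=\sum_lc_lm_{t-l},\qquad w^t=\sum_lc_lS^l\left(\sqrt{\alpha q_{t-l}}\,e_0+U_{t-l}w^{t-l}\right),\qquad \sigma_t=\|w^t\|, \tag{2}
$$

$$
X_t=F_t(\xi,s_t\xi+\sigma_tZ),\qquad m_t=\mathbb E[\xi X_t],\quad q_t=\mathbb E[X_t^2],\quad \sigma_tU_t=\mathbb E[ZX_t]. \tag{3}
$$

Here $m_t$ is the overlap, $U_t$ is the susceptibility, and $w_j^t$ is the amplitude of the cross-talk created $j$ steps earlier. If $\sigma_t=0$, the value of $U_t$ is immaterial. We exclude silent networks by assuming $q_t>0$ for all $t\ge1$. Appendix A proves the following.

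**Theorem 1.** *Fix the strengths, the output rules and $t$. As $N\to\infty$ with $P/N\to\alpha>0$, the empirical distribution of $(\xi_i^t,u_i^t)_{i\le N}$ converges in probability, in quadratic Wasserstein distance, to the law of $(\xi,s_t\xi+\sigma_tZ)$. In particular, if $\sigma_t>0$, the bit error rate tends to $H(s_t/\sigma_t)$.*

### 2.3 Steady State Analysis by Reflection Coefficients

We say that the network reaches a *steady state* if $(m_t,\sigma_t)$ has a finite limit $(m,\sigma)$ with $m>0$. Then $s_t\to m$. If $c_l$ is the first nonzero strength, (2) gives $\sigma_t\ge|c_l|\sqrt{\alpha q_{t-l}}$. Since $q_t\ge m_t^2$, we have $\sigma>0$. Therefore $q_t$ and $U_t$ have limits $q$ and $U$, and the limiting error rate is $H(m/\sigma)$.

For $0<\varepsilon<1/2$, the storage capacity $\alpha_C(L,\varepsilon)$ is the supremum of the loading rates at which some choice of $C,F,F_0,t_0$ reaches a steady state with error rate at most $\varepsilon$.

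To bound it, put $\lambda=-U$ and

$$
A(z)=1+\lambda C(z),\qquad W(z)=\frac{C(z)}{A(z)}=\sum_{j\ge1}W_jz^j . \tag{4}
$$

A norm of a power series means the norm of its coefficient sequence. By induction on $j$, (2) gives $w_j^t\to\sqrt{\alpha q}\,W_j$. Fatou's lemma, and Bessel's inequality for the orthonormal pair $\xi,Z$, give respectively

$$
\sigma^2\ge\alpha q\|W\|_2^2,\qquad q\ge m^2+\lambda^2\sigma^2 . \tag{5}
$$

We minimize $\|W\|_2$ at fixed $\lambda$ by using the classical Schur–Cohn and Bernstein–Szegő results [16, Secs. 1.5 and 1.7]. They state that a real polynomial $A$ of degree at most $L$, with $A(0)=1$, has no zero in $|z|\le1$ if and only if $A=A_L$, where

$$
A_0=1,\qquad A_l(z)=A_{l-1}(z)+k_lz^lA_{l-1}(1/z) \tag{6}
$$

for some *reflection coefficients* $k_1,\dots,k_L\in(-1,1)$. In that case

$$
A(1)=\prod_l(1+k_l),\qquad \|1/A\|_2^2=\prod_l(1-k_l^2)^{-1}. \tag{7}
$$

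Suppose $\lambda\ne0$. By (5), the series $1/A=1-\lambda W$ is square summable, so $A$ has no zero in the closed disk. Hence

$$
\prod_l(1+k_l)=1+\lambda,\qquad 1+\lambda^2\|W\|_2^2=\frac1{(1+\lambda)\prod_l(1-k_l)} .
$$

With $v_l=\ln(1+k_l)$, the sum $\sum_lv_l$ is fixed, and $\ln(1-k_l)=\ln(2-e^{v_l})$ is concave in $v_l$. By Jensen's inequality, the noise is smallest when all reflection coefficients are equal. For their common value $k$, define

$$
\lambda(k)=(1+k)^L-1,\qquad V(k)=(1-k^2)^{-L}-1,\qquad R(k)=\frac{V(k)}{\lambda(k)^2}. \tag{8}
$$

We have shown that

$$
\|W\|_2^2\ge R(k)\quad\text{when }\lambda=\lambda(k). \tag{9}
$$

Equality holds for $C_k=(A_L-1)/\lambda(k)$, where every $k_l$ in (6) equals $k$. For $\lambda=0$, the Cauchy–Schwarz inequality gives (9) with the continuous extension $R(0)=1/L$, and $C_0$ has equal strengths.

If $k\le0$, then $|\lambda(k)|\le L|k|$ and $V(k)\ge Lk^2$, so

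$$
R(k)\ge1/L\qquad(k\le0). \tag{10}
$$

Equations (5) and (9) give $\alpha R(k)\left((m/\sigma)^2+\lambda(k)^2\right)\le1$. By (10), negative $k$ is never better than $k=0$. We have obtained the following bound.

**Theorem 2.** *For every $L\ge1$ and $\varepsilon=H(y)$ with $y>0$,*

$$
\alpha_C(L,\varepsilon)\le\alpha^*(L,y):=\max_{0\le k<1}\frac1{R(k)\left(y^2+\lambda(k)^2\right)} . \tag{11}
$$

### 2.4 Sign Neurons

For $F=\operatorname{sgn}$, a steady state with $y=m/\sigma$ has $q=1$ and

$$
m=m(y):=1-2H(y),\qquad U=U(y):=\frac{2y\phi(y)}{m(y)}\in(0,1).
$$

Thus (5) and (9) give

$$
\alpha\le B_L(y):=\frac{4\phi(y)^2}{V(k)},\qquad (1+k)^L=1-U(y). \tag{12}
$$

We show that this loading rate is attained when $y\ge1.2$. In this range $U(y)<1-1/e$, so $L|k|\le-\ln(1-U(y))\le1$. By induction in (6), the coefficients of $z,\dots,z^l$ in $1-A_l$ lie between $|k|(1-(l-1)|k|)$ and $|k|$. Hence $C_k$ has nonnegative coefficients.

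Take $C=C_k$, $\alpha=B_L(y)$ and the initial condition of [8], so that $m_t=1$ and $U_t=0$ during the cue. For $t>L$, each $w_j^t$ is a fixed polynomial in $U_{t-1},U_{t-2},\dots$ with nonnegative coefficients.

Suppose that $m_{t'}\ge m(y)$ and $0\le U_{t'}\le U(y)$ for $1\le t'<t$. Then $s_t\ge m(y)$ and $\sigma_t^2\le\alpha R(k)=m(y)^2/y^2$, so $y_t:=s_t/\sigma_t\ge y$. Since $y\phi(y)$ decreases for $y\ge1$, both bounds persist at time $t$. The same comparison between times $t$ and $t+1$ shows that $m_t$ is nonincreasing, while $U_t$ and $\sigma_t$ are nondecreasing. Therefore they converge.

Finally, $B_L(y)/L\to B(y):=4\phi(y)^2/\ln^2(1-U(y))$. The upper bound $4\phi(y)^2/(Lk)^2$ on $B_L(y)/L$ decreases to $B(y)$. It does so uniformly, by Dini's theorem on $[0,\infty]$, so the suprema also converge.

**Theorem 3.** *For sign neurons and arbitrary real strengths, every steady state satisfies $\alpha\le\sup_yB_L(y)$. For each $y\ge1.2$, a steady state is reached at $\alpha=B_L(y)$ with suitable nonnegative strengths. Moreover, $L^{-1}\sup_yB_L(y)\to\sup_yB(y)$.*

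Numerically, $\sup B_1\simeq0.269$, in agreement with [1], and $\sup B\simeq0.190$, at $y\simeq1.6$.

The larger value $0.195$ in [7, 8] comes from an approximation. In our notation their noise spectrum is $|C|^2(1+2U\operatorname{Re}C)/(1-U^2|C|^2)$, whereas (4) gives $|C|^2/|1-UC|^2$. The two agree to first order in $U$, and they have the same integral for $L=1$. The former omits correlations between newly created cross-talk and its repeated passages through the loop.

## 3 Cancellation of Cross-Talk Noise

### 3.1 Necessity of Changing Both Neurons and Strengths

If $F$ is nondecreasing, then $U\ge0$. Equations (5), (9) and (10) then give, for all strengths,

$$
\alpha\le L/y^2 . \tag{13}
$$

If the strengths are equal, then $W_1=1/L$, and (5) gives $\alpha\le L^2/y^2$ for all $F$. An exponential gain therefore requires both to be changed.

In the rest of this paper we use, with $\lambda\ge0$,

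$$
F(u)=(1+\lambda)\operatorname{sgn}(u)-\lambda u,\qquad F_0(\xi,u)=(1+\lambda)\xi-\lambda u . \tag{14}
$$

The cue simply replaces the neuron's decision by the correct bit. When the decision is correct, the output is $\xi-\lambda(u-\xi)$. The signal passes with gain $1$, and the noise is fed back with gain $-\lambda$.

### 3.2 Recall with a Small Error Rate

We now show that (14) attains (11) asymptotically. Fix $0<\eta<1/2$, let $y\ge1$, and take the maximizing $k$ in (11). If $\lambda(k)>y^2$, lower $k$ until $\lambda(k)=y^2$. The denominator in (11) is $V(1+y^2/\lambda^2)$, and $V$ is increasing. Hence in either case

$$
R(k)\left(y^2+\lambda(k)^2\right)\le\frac{1+y^{-2}}{\alpha^*},\qquad R(k)\le\frac2L,
$$

where the second inequality uses $\alpha^*\ge L/y^2$.

To obtain a stability margin that is uniform in $L$, put $\rho=1-\eta/L$ and choose

$$
C(z)=\frac{C_k(\rho z)}{C_k(\rho)},\qquad \lambda=\lambda(k)C_k(\rho).
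$$

For $k\ge0$ the coefficients of $C_k$ are nonnegative, so $1-\eta\le C_k(\rho)\le1$. This change multiplies $W_j$ by $\rho^j/C_k(\rho)$. Therefore $\|W\|_2^2\le R(k)/(1-\eta)^2$, and the Cauchy–Schwarz inequality gives $\|W\|_1^2\le R(k)/((1-\eta)^2(1-\rho^2))$. For $\alpha=(1-\eta)^4\alpha^*$ and large $y$, we obtain

$$
0\le\lambda\le y^2,\qquad \|W\|_1^2\le8/\eta,\qquad \alpha\|W\|_2^2(y^2+\lambda^2)\le1-\eta . \tag{15}
$$

Appendix B shows that (15), with a sufficiently long finite cue, implies convergence to a steady state with error rate at most $H(y)$. It requires only $y\ge y_0(\eta)$, independently of $L$. Thus $\alpha_C/\alpha^*\to1$ uniformly in $L$.

It remains to evaluate $\alpha^*$. For fixed $L$ and $y\to\infty$, $y^2\alpha^*$ increases to

$$
\Gamma_L:=\max_{0\le k<1}\frac1{R(k)}=\max_{0\le k<1}\frac{\left((1+k)^L-1\right)^2}{(1-k^2)^{-L}-1}. \tag{16}
$$

From $V(k)\ge Lk^2$ and $\lambda(k)\le Lk(1+k)^L$, we have

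$$
1/R(k)\le L(1+k)^{2L}. \tag{17}
$$

For $k\le1/4$, this is at most $L(25/16)^L$. Uniformly for $k\ge1/4$, as $L\to\infty$,

$$
1/R(k)\sim\left((1+k)^3(1-k)\right)^L .
$$

The base is largest at $k=1/2$, where it equals $27/16$. Hence $\Gamma_L\sim(27/16)^L$.

Next, let $y\to\infty$ with $L/\ln y\to\infty$, and write $\kappa=L\ln(1+k)$. Choosing $\kappa=(1+\eta)\ln y$ gives $k\to0$ and $y/\lambda(k)\to0$. Therefore

$$
\ln(1+1/\alpha^*)\le(1+o(1))(1+\eta)^2(\ln y)^2/L .
$$

For the reverse inequality, consider the maximizing $k$.

- If $\kappa\ge(1-\eta)\ln y$, then $\ln(1+1/\alpha^*)\ge\ln(1+V(k))\ge Lk^2\ge\kappa^2/L$.
- Otherwise (17) gives $\ln(1+1/\alpha^*)\ge\ln(1+y^{2\eta}/L)$. This is at least $\eta\ln y$ when $L\le y^\eta$, and at least $\frac12\min(1,y^{2\eta}/L)$ when $L>y^\eta$. In both cases it eventually exceeds $(\ln y)^2/L$.

Since $\eta$ is arbitrary and $y^2\sim2\ln(1/\varepsilon)$, we have proved the following.

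**Theorem 4.** *As $\varepsilon=H(y)\to0$, the steady state capacity satisfies $\alpha_C(L,\varepsilon)\sim\alpha^*(L,y)$, uniformly in $L$. For fixed $L$,*

$$
\alpha_C(L,\varepsilon)\sim\frac{\Gamma_L}{2\ln(1/\varepsilon)}, \tag{18}
$$

*and $\Gamma_L\sim(27/16)^L$ as $L\to\infty$. If instead $L/\ln\ln(1/\varepsilon)\to\infty$, then*

$$
\ln\left(1+\frac1{\alpha_C(L,\varepsilon)}\right)\sim\frac{\left(\ln\ln(1/\varepsilon)\right)^2}{4L}. \tag{19}
$$

For example, $\Gamma_1=1$, $\Gamma_2\simeq2.30$ and $\Gamma_{10}>191$. Convergence in (18) is slow when $L$ is large, and (11) is then the more informative formula.

Equation (19) says that, at a fixed loading rate, the best error rate is doubly exponentially small in $\sqrt L$. By (13), nondecreasing neurons can make it only exponentially small in $L$.

### 3.3 Recall without Errors

Theorem 1 concerns a fixed number of steps and a positive error rate. We now treat exact recall for all time, without using that theorem.

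It suffices to study the linear system in which the cue in (14) is never removed. If $\xi_i^tu_i^t>0$ for all $i$ and all $t>t_0$ in that system, then by induction the network released at $t_0$ follows the same trajectory.

**The linear system.** Let $\Xi$ be the $N\times P$ pattern matrix, with rows $\xi_i$. In this subsection $S$ is the cyclic shift of $\mathbb R^P$, so $J^l=c_l\Xi S^l\Xi^{\mathsf T}/N$. Put

$$
E=\frac1N\sum_i(\xi_i\xi_i^{\mathsf T}-I),\qquad E_t=S^{-t}ES^t .
$$

Let $E^{(i)}$ be the same sum without its $i$th term, so that $\|E-E^{(i)}\|\le\alpha$. For $P\le N$ there is an absolute constant $K$ such that $\|E\|\le K\sqrt\alpha$ with probability at least $1-2e^{-P}$ [17, Theorem 4.6.1]. On this event all these matrices have norm at most $\chi=(K+1)\sqrt\alpha$.

Define $W$ by (4). For a number $0<\theta<1$, set

$$
b=\sum_j|W_j|\theta^{-j},\qquad \beta=(1+\lambda)b\chi .
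$$

Both designs below satisfy $(1+\lambda)b=O(1)$ and $\beta\le1/2$.

Let $r^t=S^{-t}\Xi^{\mathsf T}x^t/N$ and $v^t=\sum_lc_lr^{t-l}$. Then $u^t=\Xi S^tv^t$. For $t\ge1$, (14) gives $r^t=(I+E_t)z^t$, where $z^t=(1+\lambda)e_0-\lambda v^t$. Solving the part that does not contain $E$, we obtain

$$
v^t=\sum_{j<t}W_j\left[(1+\lambda)e_0+E_{t-j}z^{t-j}\right]. \tag{20}
$$

Since $\sum_jW_j=1/(1+\lambda)$, the corresponding periodic trajectory is $e_0+d^t$, where

$$
d^t=\sum_{j\ge1}W_jE_{t-j}(e_0-\lambda d^{t-j}). \tag{21}
$$

The right side is a contraction, with ratio at most $\beta$, on $P$-periodic sequences with the supremum norm. Thus (21) has a unique periodic solution, and $\|d^t\|\le2b\chi$.

Subtracting this trajectory from (20) and using $\sum_{j\ge t}|W_j|\le b\theta^t$, we obtain by induction

$$
\|v^t-e_0-d^t\|\le2b(1+\lambda+2\chi)\theta^t .
$$

For $t>t_0:=\lceil(\ln N)/(1-\theta)\rceil$, the transient therefore changes each $u_i^t$ by $O(\sqrt P/N)=o(1)$.

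**The noise at one neuron.** Let $d^{(i),t}$ solve (21) with $E^{(i)}$ in place of $E$. It is independent of $\xi_i$ and has norm at most $2b\chi$. Put $n_i^t=\xi_i\cdot S^td^{(i),t}$. If $|n_i^t|\le1$ for all $t$, then

$$
\left\|(E-E^{(i)})S^t(e_0-\lambda d^{(i),t})\right\|\le\frac{(1+\lambda)\sqrt P+2}{N}\le\frac{3(1+\lambda)\sqrt P}{N}.
$$

Subtracting the two versions of (21) gives $\|d^t-d^{(i),t}\|\le6b(1+\lambda)\sqrt P/N$. Since $\|\xi_i\|=\sqrt P$ and $\alpha\le\chi$, it follows that

$$
|u_i^t-\xi_i^t|\le|n_i^t|+6\beta+o(1)\qquad(t>t_0). \tag{22}
$$

Suppose that $\max_{i,t}\|d^{(i),t}\|\le D$ with probability $1-o(1)$, for a deterministic $D$. Fix $\zeta$ with $\limsup6\beta<\zeta<1$. We apply Hoeffding's inequality to $n_i^t$, conditionally on the other rows, whenever those rows satisfy $\|E^{(i)}\|\le\chi$ and $\|d^{(i),t}\|\le D$. By periodicity there are only $NP$ such variables. Hence (22) gives

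$$
\operatorname{Prob}[\text{some bit is wrong at some }t>t_0]\le2NP\exp\left(-\frac{(1-\zeta)^2}{2D^2}\right)+o(1). \tag{23}
$$

**Fixed length of delay.** Take $C_k$ and $\lambda(k)$ at the maximum in (16), so that $\|W\|_2^2=1/\Gamma_L$. The coefficients $W_j$ decay exponentially, so $b<\infty$ for some fixed $\theta<1$. Let $P=\lfloor(1-\eta)\Gamma_LN/(4\ln N)\rfloor$. Then $\beta\to0$, and (21) gives

$$
d^{(i),t}=\sum_jW_jE_{t-j}e_0+O(\alpha) \tag{24}
$$

in norm. For each fixed $j_0$, we claim that with probability $1-o(1)$, uniformly for $|t-t'|\le j_0$,

$$
E_te_0\cdot E_{t'}e_0=\sum_{\mu\ne0}E_{t+\mu,t}E_{t'+\mu,t'}=\alpha\delta_{tt'}+o(\alpha). \tag{25}
$$

To see this, condition on the patterns $\xi^t$ and $\xi^{t'}$. For $t=t'$, the summands are independent with mean $1/N$. For $t\ne t'$, discard the two terms $\mu=\pm(t-t')$. They are uniformly $O((\ln N)/N)=o(\alpha)$ with high probability, by Hoeffding's inequality. Each remaining term is centered and shares an unconditioned pattern with at most two others, so the terms split into three families of independent variables.

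In both cases the summands have subexponential norm $O(1/N)$. Bernstein's inequality bounds the probability of a deviation by any fixed fraction of $\alpha$ by $e^{-\Omega(P)}$. A union bound proves (25).

The terms $j>j_0$ in (24) have total norm at most $\chi\sum_{j>j_0}|W_j|$. Letting $j_0\to\infty$, we may take $D^2=(1+o(1))\alpha/\Gamma_L$. Then (23) tends to zero if $(1-\zeta)^2>1-\eta$.

**Slowly growing length of delay.** To allow a constant loading rate, we need a large $\lambda$ with bounded $(1+\lambda)b$. Fix $0<p<1$ and define

$$
G(z)=\exp\left((1-z)^{-p}-1\right)=\sum_{j\ge0}g_jz^j .
$$

Here $g_0=1$ and $g_j>0$. In the unit disk, $\operatorname{Re}(1-z)^{-p}\ge\cos(\pi p/2)|1-z|^{-p}$. Hence $1/G$ and all its derivatives extend continuously to the closed disk, and $K_p:=\|1/G\|_1<\infty$. Choose

$$
\kappa=3\ln\ln N,\quad \omega=\kappa^{-1/p},\quad L=\lceil3\kappa/\omega\rceil,\quad \theta=e^{-\omega},\quad A(z)=\sum_{j=0}^Lg_je^{-3\omega j}z^j,
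$$

and put $\lambda=A(1)-1$ and $C=(A-1)/\lambda$.

The norm $\|f\|_\theta=\sum_j|f_j|\theta^{-j}$ is submultiplicative. For large $N$,

$$
\|1/G(e^{-3\omega}z)\|_\theta\le K_p,\qquad \|G(e^{-3\omega}z)-A(z)\|_\theta\le e^{-\omega L}G(e^{-\omega})\le e^{-\kappa}.
$$

A Neumann series gives $\|1/A\|_\theta\le2K_p$. Moreover,

$$
1+\lambda=\exp\left((3^{-p}+o(1))\kappa\right)\ge\ln N .
$$

Since $\lambda W=1-1/A$, we obtain $(1+\lambda)b\le4K_p$. Thus $\beta\le1/24$ for a sufficiently small constant $\alpha$ depending only on $p$. We may take $D=2b\chi\le1/\ln N$ and $\zeta=1/2$, and (23) again tends to zero. The length of delay is $O(\kappa^{1+1/p})$, and $p$ can be arbitrarily close to $1$.

We have proved the following.

**Theorem 5.** *Fix $0<\eta<1$. In each case below, there are deterministic positive strengths and a gain $\lambda\ge0$ such that the network (1), (14) has the following property with probability tending to one as $N\to\infty$. After a cue of $t_0=O(L\ln N)$ patterns, $\operatorname{sgn}(u_i^t)=\xi_i^t$ for every $i$ and every $t>t_0$.*

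*(a) $L$ is fixed and $P=\lfloor(1-\eta)\Gamma_LN/(4\ln N)\rfloor$.*

*(b) $L=O((\ln\ln N)^{2+\eta})$ is suitably chosen and $P=\lfloor\alpha_0N\rfloor$, where $\alpha_0=\alpha_0(\eta)>0$.*

*The implied constants may depend on $L$ in (a) and on $\eta$ in (b).*

## 4 Conclusions

We optimized the delay strengths and the output function of a sequence memory with correlation learning. At a given susceptibility, the steady state noise is smallest when all reflection coefficients of the feedback loop are equal. This gave a capacity bound that is asymptotically exact at small error rates.

For nondecreasing neurons, delay provides at most a factor $L$ in this limit. For non-monotonic neurons it provides $\Gamma_L\sim(27/16)^L$. The same factor is achievable for exact recall of a whole cycle, and a length of delay $O((\ln\ln N)^{2+\eta})$ suffices for exact recall at a positive loading rate.

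Our upper bounds concern steady states with time-independent strengths. They match the constant and the exponent $2$ in Theorem 5 under the formal substitution $\varepsilon=1/(NP)$, but we have not proved a converse for finite networks. The comparison with pruning also depends on the order of limits. At fixed $\varepsilon$, the gain per synapse obtained here saturates as $L\to\infty$, whereas the logarithmic gain in [8] continues. When accuracy is required first, the gain from cancellation is exponential in $L$.

## Appendix A: Derivation of the Macrodynamical Equations

We combine Gaussian conditioning [18, 19] with a tree expansion of the kind used in [20]. In the first two steps, all $F_t$ are odd polynomials. Because $q_t>0$, the equality $\sigma_t=0$ holds only when $c_l=0$ for all $l<t$. In that case $u^t=0$ exactly.

**Step 1: Gaussian distant patterns.** Keep the columns $|\mu|\le n_0$ of $\Xi$, where the constant $n_0$ exceeds the time horizon. Replace the other columns by an independent standard Gaussian matrix $B$. A hat denotes restriction to these other columns. Put

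$$
M^t=\Xi^{\mathsf T}x^t/N,\qquad h^t=\sum_lc_lS^lM^{t-l},\qquad u^t=\Xi h^t .
$$

Call a vector in $\mathbb R^N$ *negligible* if all its empirical absolute moments tend to zero in probability. We construct independent standard Gaussian vectors $Z^t\in\mathbb R^N$ and $\sqrt N g^t\in\mathbb R^P$, independent of the retained columns, such that

$$
u^t=s_t\xi^t+\sigma_tZ^t+\text{negligible},\qquad M^t=m_te_t+\sqrt{q_t}\,g^t+U_t\hat h^t+o(1). \tag{26}
$$

Here $o(1)$ is in Euclidean norm and in probability.

Assume (26) before time $t$. By (2),

$$
h^t=s_te_t+\alpha^{-1/2}\sum_{j<t}w_j^tS^jg^{t-j}+o(1).
$$

The vectors $S^jg^{t'}$ are asymptotically orthogonal, with squared norms tending to $\alpha$. Hence $\|\hat h^t\|\to\sigma_t$, and $\hat h^t$ is asymptotically orthogonal to all earlier $\hat h^{t'}$ and $\hat M^{t'}$.

Let $\Pi_x$ and $\Pi_h$ project onto the spans of the earlier $x^{t'}$ and the earlier nonzero $\hat h^{t'}$. The normalized Gram matrices of these families have positive diagonal limits. For the $x^{t'}$, this follows from (26) and oddness. Given the retained columns and the earlier products with $B$ and $B^{\mathsf T}$, the block $\Pi_x^\perp B\Pi_h^\perp$ has its original Gaussian law. Decompose

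$$
B\hat h^t=B\Pi_h\hat h^t+\Pi_xB\Pi_h^\perp\hat h^t+\Pi_x^\perp B\Pi_h^\perp\hat h^t .
$$

By the orthogonality above, the first two terms are combinations of earlier vectors $B\hat h^{t'}$ and $x^{t'}$ with coefficients $o(1)$. They are negligible. The last term is $\sigma_tZ^t$ up to a negligible vector, because $\Pi_x$ has bounded rank. The retained columns contribute $s_t\xi^t$ and a negligible vector. This proves the first part of (26).

Since $F_t$ is a polynomial, $x^t=F_t(\xi^t,s_t\xi^t+\sigma_tZ^t)$ up to a negligible vector. By the law of large numbers, its overlaps with the retained columns tend to $m_te_t$, and for $t'\le t$,

$$
x^t\cdot x^{t'}/N\to q_t\delta_{tt'},\qquad x^t\cdot B\hat h^{t'}/N\to U_t\sigma_t^2\delta_{tt'} .
$$

Now include $\hat h^t$ in $\Pi_h$ and decompose $B^{\mathsf T}x^t/N$ in the same way, with the two projections interchanged. Up to $o(1)$, the three terms are $0$, $U_t\hat h^t$ and $\sqrt{q_t}\,g^t$. This completes the induction. All empirical polynomial moments therefore have the asserted limits.

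**Step 2: Binary patterns.** Expand an empirical polynomial moment by using (1). It becomes a finite linear combination of sums over labeled trees, and a tree with $e$ edges has weight $N^{-1-e}$. Each vertex has a neuron label $i$ and carries a monomial in $\xi_i^1,\dots,\xi_i^t$. Each edge has a pattern label $\mu$ and carries a factor $\xi_i^{\mu+l}\xi_j^\mu$.

Join pattern labels at cyclic distance at most $L$, including the fixed labels $1,\dots,t$. Call the cluster containing the fixed labels *anchored*, and the others *free*. Distinct clusters involve distinct variables. Choose $n_0\ge t+L(e+1)$ for all trees in the expansion, so that the anchored variables are binary in both models. There are $O(N^{v+n})$ labelings with $v$ distinct neurons and $n$ free clusters.

Form a graph on these neurons and free clusters. Link a neuron to a free cluster if it supplies a factor to that cluster, and link the two neurons of each anchored edge. This graph is connected. A nonzero expectation requires at least two factors on each neuron–cluster link. Each tree edge supplies two factors, so there are at most $e$ links. Thus $v+n\le e+1$.

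Labelings with strict inequality contribute $O(1/N)$. Equality forces exactly two factors on every neuron–cluster link, and then the expectation is the same in both models. Hence the means differ by $O(1/N)$.

Two labeled trees are independent unless they share a neuron. If they share one, their union is connected, and the same count shows that the variance is $O(1/N)$ in both models. The limits of Step 1 therefore hold for binary patterns.

**Step 3: General output functions.** We show inductively that, for every $\delta>0$, some odd polynomial network approximates the outputs up to time $t$ within $\delta$ in root mean square, with probability tending to one. It also approximates the quantities in (2) and (3) within $\delta$.

Assume this before time $t$. The norms $\|J^l\|\le|c_l|\|\Xi\|^2/N$ are bounded with high probability. Hence the inputs at time $t$ differ by $O(\delta)$. Letting $\delta\to0$ proves Theorem 1 at time $t$.

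If $\sigma_t=0$, the output is a multiple of $\xi^t$ and needs no approximation. Otherwise, approximate $F_t$ by an odd Lipschitz function in $L^2$ of the limiting law. The empirical squared error converges to its expectation, by Wasserstein convergence and the assumptions on $F_t$. Next, make the earlier approximation accurate enough to absorb the Lipschitz constant. Finally, approximate the Lipschitz function by an odd polynomial in $L^2$ of the polynomial network's limiting law. This last empirical error converges because all moments converge.

The quantities $m_t$, $q_t$ and $\sigma_tU_t$ are continuous functions of $X_t\in L^2$, so they are approximated as well. This closes the induction and proves Theorem 1.

## Appendix B: Derivation of Convergence to the Steady State

Assume (14) and (15). Put $a=\alpha\|W\|_2^2$, so that $a\lambda^2\le1-\eta$. For $t>t_0$, define

$$
\varepsilon_t=H(s_t/\sigma_t),\qquad \delta_t=\frac{2(1+\lambda)\phi(s_t/\sigma_t)}{\sigma_t},\qquad \gamma_t=4\lambda(1+\lambda)\,\mathbb E\max(-s_t-\sigma_tZ,0).
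$$

Set these three quantities to zero during the cue. Equation (3) becomes

$$
m_t=(1+\lambda)(1-2\varepsilon_t)-\lambda s_t,\qquad U_t=-\lambda+\delta_t,
$$

$$
q_t=(1+\lambda-\lambda s_t)^2+\lambda^2\sigma_t^2-\gamma_t . \tag{27}
$$

Solving the linear part of (2), we obtain

$$
s_t=(1+\lambda)\sum_{j<t}W_j(1-2\varepsilon_{t-j}),\qquad w^t=\sum_{j<t}W_j\left(\sqrt{\alpha q_{t-j}}\,e_j+\delta_{t-j}S^jw^{t-j}\right). \tag{28}
$$

Consider the region

$$
\mathcal R=\left\{(s,\sigma):\ |s-1|\le y^{-3},\ \ 0<\sigma\le(1-y^{-3})/y\right\}.
$$

In this region $s/\sigma\ge y$. Since $\lambda\le y^2$, the three corrections $\varepsilon,\delta,\gamma$ and their first derivatives in $(s,\sigma)$ are $O(e^{-y^2/3})$. For large $y$ we also have

$$
1/2\le q\le(1+1/y)^2(y^2+\lambda^2)/y^2 .
$$

All error bounds in this appendix depend only on $y$ and $\eta$.

First suppose that the cue is never removed. Then $s_t\to1$ and $\sigma_t^2=\alpha\sum_{j<t}W_j^2q_{t-j}$. Because $a\lambda^2<1$, (27) shows that $q_t$ is bounded and

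$$
\limsup_t\sigma_t^2\le\frac{a}{1-a\lambda^2}\le\frac{1-\eta}{y^2}.
$$

The trajectory therefore lies in $\mathcal R$ from some time $t_1$ onward. Since $W$ is summable, we can choose $t_0>t_1$ so that, for all $t>t_0$, the terms of $w^t$ with $t-j<t_1$ have total norm below $e^{-y^2}$, and $(1+\lambda)\sum_{j\ge t}|W_j|<e^{-y^2}$.

Now remove the cue at $t_0$. If the trajectory lies in $\mathcal R$ at times $t_1,\dots,t-1$, where $t>t_0$, then (15) and (28) give

$$
|s_t-1|=O(e^{-y^2/4}),\qquad \sigma_t\le(1+1/y)\frac{\sqrt{1-\eta}}{y}+O(e^{-y^2/4}).
$$

For $y\ge y_0(\eta)$, this point again lies in $\mathcal R$. Thus the error rate remains at most $H(y)$.

To prove convergence, let

$$
D_s=\limsup_{t,t'\to\infty}|s_t-s_{t'}|,\qquad D_w=\limsup_{t,t'\to\infty}\|w^t-w^{t'}\| .
$$

By (27), the Lipschitz constant of $\sqrt q$ in each variable on $\mathcal R$ is at most $\lambda+O(e^{-y^2/4})$. Subtracting (28) at two times and using the summability of $W$, we obtain

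$$
D_s\le O(e^{-y^2/4})(D_s+D_w),\qquad D_w\le\left(\sqrt a\,\lambda+O(e^{-y^2/4})\right)(D_s+D_w).
$$

Since $\sqrt a\,\lambda\le\sqrt{1-\eta}$, these inequalities force $D_s=D_w=0$ for large $y$. Hence $s_t$, $\sigma_t$ and $m_t$ converge, and $\lim m_t=\lim s_t>0$.
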